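# The Art of Falling Short: Splitting Items to Push Dual Next-Fit Below 2/3

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual Next-Fit is the basic heuristic for online bin covering. In the worst case it covers half the optimal number of bins, but it does better when items are sampled independently or arrive in random order. Fischer and Röglin (2016) found distributions on which its ratio tends to $2/3$ and conjectured that no discrete distribution is worse. We disprove this conjecture. We also show that the worst ratio under independent sampling equals the random-order ratio, and that this number lies between $3/5$ and $32/(49-25e^{-4})<0.6593$. The previous guarantee was $1/2+\varepsilon$ for a small constant $\varepsilon$.

The counterexample shares a step with the adversarial bin-packing instances of Nikoleit et al. (2026): cutting items of exactly full bins into many equal pieces. The guarantee rests on two first-passage inequalities for compound Poisson processes.

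## 1 Introduction

Simple heuristics often perform much better than their worst-case ratios suggest. One explanation is that bad inputs need a carefully chosen arrival order. The random-order model of Kenyon (1996) tests this explanation by letting an adversary choose the items and then shuffling them. Adversarial instances are hard to find in this model, because they must be bad for most orders.

Recently, Nikoleit et al. (2026) obtained such instances for Best-Fit bin packing by simplifying programs generated with FunSearch. One of these programs takes two exactly full bins and cuts some of their items into equal pieces. The resulting construction consists of $m$ items of size $1/m$ and $m+1$ items of size $1/(m+1)$. Cutting costs the optimum nothing, whereas the heuristic is unlikely to receive the right pieces together.

We study *bin covering*, which their paper does not consider. Here, items of size at most $1$ must be distributed so that as many bins as possible receive a total of at least $1$. Dual Next-Fit (DNF) adds items to one bin until it is covered and then opens the next.

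**Methodology.** We begin with instances in which each optimal bin holds one item of size almost $1$ and one small item that fills the gap. The gaps have widely separated scales. We then give a constant fraction of the bins the same, smallest gap, and cut their small items into $m$ equal *grains*. Such a gap can no longer be closed by one lucky arrival of its own scale. The construction is analyzed exactly, and no program search is involved.

**Summary of Results.** Table 1 shows our bounds. We *disprove the conjecture* of Fischer and Röglin (2016) that DNF has asymptotic expected ratio at least $2/3$ on every discrete distribution. The conjecture already fails when each optimal bin has at most three items. We also *raise the guarantee to $3/5$*, both for independent items and for random order.

| | Guarantee for all inputs | Worst known instances |
|---|---|---|
| Christ et al. (2014) | $1/2$ | $4/5$ |
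| Fischer and Röglin (2016, 2018) | $1/2+\varepsilon$ | $2/3$ |
| This work | $\mathbf{3/5}$ | $\mathbf{0.6592\ldots}$ |

*Table 1: Bounds on the asymptotic random-order ratio of Dual Next-Fit.*

**Why not Split Everything?** The two-bin instance above is also bad for covering. Since $m$ and $m+1$ are coprime, DNF covers both bins only if all items of one size come first. The effect disappears when the instance is repeated many times, because DNF wastes at most $1/m$ per bin. An asymptotic loss therefore needs large items. Splitting all the small items fails as well, because many grains of a coarse scale quickly close every finer gap. We split only at the finest scale, where there are no finer gaps to close.

## 2 Problems and Notation

### 2.1 Dual Next-Fit Heuristic for Bin Covering

An instance $I$ is a finite multiset of sizes in $(0,1]$, and $\mathrm{OPT}(I)$ is the largest number of bins it can cover. With $\sigma$ a uniformly random order, the *random-order ratio* is
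$$\mathrm{RR}=\liminf_{\mathrm{OPT}(I)\to\infty}\frac{\mathbb E[\mathrm{DNF}(I^\sigma)]}{\mathrm{OPT}(I)}.$$
For a distribution $F$ on $(0,1]$, let $I_n$ be a list of $n$ independent samples. The *asymptotic expected ratio* is
$$\mathrm{ER}(F)=\liminf_{n\to\infty}\mathbb E\left[\frac{\mathrm{DNF}(I_n)}{\mathrm{OPT}(I_n)}\right],$$
where $0/0$ is read as $1$.

Assmann et al. (1984) showed that DNF has worst-case ratio $1/2$, and Csirik and Totik (1988) showed that no deterministic online algorithm is better. For uniformly distributed sizes the ratio is $2/e$ (Csirik et al., 1991). Christ et al. (2014) introduced the random-order question for DNF and proved $\mathrm{RR}\le 4/5$.

Fischer and Röglin (2016) proved $\mathrm{ER}(F)\ge1/2+\varepsilon$ for all discrete $F$. They also gave distributions with ratio approaching $2/3$ and conjectured that this value is the correct lower bound. They later proved $\mathrm{RR}>1/2$ (Fischer and Röglin, 2018). To our knowledge, these are the best previous bounds.

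### 2.2 General Framework for Scoring Instances

Call $I$ *tight* if it can be partitioned into $N$ bins of total size exactly $1$. In the *Poisson model* of a tight instance, copies of each item arrive at rate $1/N$, independently for different items. Thus the expected total size arriving per unit of time is $1$. Let $T$ be the first time at which the total is at least $1$, and put
$$\operatorname{Score}(I)=\mathbb E[T],\qquad \Theta=\sup_{I\text{ tight}}\operatorname{Score}(I).$$
By Wald's identity, the score is the expected content of a bin when DNF closes it. In particular, $1\le\Theta\le2$.

**Lemma 2.1.** *If $F$ is the size of a uniformly random item of a tight instance $I$, then $\mathrm{ER}(F)=1/\operatorname{Score}(I)$. Moreover,*
$$\mathrm{RR}=\inf_F\mathrm{ER}(F)=1/\Theta .$$

The use of tight instances, and relations between the two random models, go back to Fischer and Röglin (2016, 2018). We need a version that is uniform over all instances, and prove it in Appendix 5.1.

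## 3 Constructions and Results

### 3.1 The Adversarial Instance

Fix positive integers $k,j,m$ and $0<\varepsilon<1/2$. Consider the tight instance with the following $N=k+j$ bins:
$$\bigl[\,1-\varepsilon^i,\ \varepsilon^i\,\bigr]\quad(i=1,\dots,k),\qquad\text{and $j$ copies of}\quad
\Bigl[\,1-\varepsilon^{k+1},\ \underbrace{\tfrac{\varepsilon^{k+1}}m,\dots,\tfrac{\varepsilon^{k+1}}m}_{m\text{ grains}}\,\Bigr].$$
The first $k$ bins follow the multi-scale pattern behind the $2/3$ bound of Fischer and Röglin. The other $j$ bins are the split ones. Write $p=j/N$, and call the first item of every bin *large*.

**Theorem 3.1.** *We have $\Theta\ge(49-25e^{-4})/32$. Hence*
$$\mathrm{RR}\le\frac{32}{49-25e^{-4}}<0.6593,$$
*and some distribution $F$ with finite support has $\mathrm{ER}(F)<0.6593<2/3$.*

*Proof.* Fix how many copies of each item have arrived. For all sufficiently small $\varepsilon$, their total is below $1$ in exactly the following cases:

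- No large item has arrived.
- Exactly one large item has arrived, it has size $1-\varepsilon^i$ with $i\le k$, and none of $\varepsilon^1,\dots,\varepsilon^i$ has arrived.
- Exactly one large item has arrived, it has size $1-\varepsilon^{k+1}$, none of $\varepsilon^1,\dots,\varepsilon^k$ has arrived, and fewer than $m$ grains have arrived.

The distribution of these counts does not depend on $\varepsilon$. Large items arrive at total rate $1$, the items $\varepsilon^1,\dots,\varepsilon^k$ at total rate $1-p$, and grains at total rate $pm$. Therefore
$$\lim_{\varepsilon\to0}\Pr[T>t]=e^{-t}+\sum_{i=1}^k\frac tN e^{-(1+i/N)t}+pt\,e^{-(2-p)t}\Pr[\operatorname{Poi}(pmt)<m].$$
Two large items cover a bin, so $\Pr[T>t]\le(1+t)e^{-t}$. By dominated convergence,
$$\lim_{\varepsilon\to0}\operatorname{Score}=1+\frac1N\sum_{i=1}^k\frac1{(1+i/N)^2}+p\int_0^\infty te^{-(2-p)t}\Pr[\operatorname{Poi}(pmt)<m]\,dt .$$
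Let $N\to\infty$ with $p$ fixed. The middle term tends to $\int_0^{1-p}(1+x)^{-2}dx$, so
$$\Theta\ge G(p,m):=2-\frac1{2-p}+p\int_0^\infty te^{-(2-p)t}\Pr[\operatorname{Poi}(pmt)<m]\,dt. \tag{1}$$
As $m\to\infty$, the probability in (1) tends to $1$ for $t<1/p$ and to $0$ for $t>1/p$. For $p=2/5$ this gives
$$\Theta\ge\frac{11}8+\frac25\int_0^{5/2}te^{-8t/5}\,dt=\frac{11}8+\frac5{32}\bigl(1-5e^{-4}\bigr)=\frac{49-25e^{-4}}{32}=1.51694\ldots$$
The remaining claims follow from Lemma 2.1. ∎

### 3.2 Ablations

Table 2 evaluates (1) for other parameters. The conjecture asserts that no score exceeds $3/2$.

| | $p\to0$ | $p=1/5$ | $p=2/5$ | $p\to1$ |
|---|---|---|---|---|
| $m=1$ | 1.5 | 1.4944 | 1.4750 | 1.2500 |
| $m=2$ | 1.5 | **1.5008** | 1.4907 | 1.2593 |
| $m\to\infty$ | 1.5 | **1.5061** | **1.5169** | 1.2642 |

*Table 2: Limiting scores $G(p,m)$. Bold entries contradict the conjecture.*

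**Variations across the number of grains:** Without splitting, giving many bins the same gap only helps DNF. A single cut is already enough to pass $3/2$, because
$$G(1/5,2)=\frac{13}9+\frac{75}{1331}>\frac32 .$$
So there are counterexamples with at most three items in each optimal bin.

**Variations across the fraction of split bins:** Both kinds of bins are needed. If few bins are split, few large items wait for grains. If most bins are split, the grains arrive too quickly.

### 3.3 A Guarantee for All Instances

We now bound the score of an arbitrary tight instance. We use a standard majorization inequality (see Marshall et al., 2011).

**Lemma 3.2.** *Let $f,f_0:[0,c]\to[0,\infty)$ be nondecreasing, with $\int_0^xf\ge\int_0^xf_0$ for all $x$. If $\Psi$ is differentiable, convex and nonincreasing, then $\int_0^c\Psi(f)\le\int_0^c\Psi(f_0)$.*

*Proof.* Convexity gives $\Psi(f_0)-\Psi(f)\ge-\Psi'(f)\,(f-f_0)$. The function $-\Psi'(f)$ is nonnegative and nonincreasing, so it is a nonnegative mixture of indicators of initial intervals. Its integral against $f-f_0$ is therefore nonnegative. ∎

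The next lemma bounds the time that a bin spends with no large item and with one large item, respectively. It is proved in Appendix 5.2.

**Lemma 3.3.** *Let $(S_t)_{t\ge0}$ be a compound Poisson process with positive jumps, $S_0=0$ and $\mathbb E[S_1]=d$.*

*(i) If all jumps are at most $1/2$, then for $\kappa\ge0$ and $0<\beta\le1$ with $\kappa+d>0$,*
$$\int_0^\infty e^{-\kappa t}\Pr[S_t<1]\,dt\le\frac{1+\beta/(6-4\beta)}{\kappa+\beta d}.$$

*(ii) If all jumps are at most $1$, then for $\kappa>0$,*
$$\int_0^\infty te^{-\kappa t}\Pr[S_t<1]\,dt\le\frac{11/9}{(\kappa+d/2)^2}.$$

**Theorem 3.4.** *Every tight instance has score at most $5/3$. Hence $\mathrm{RR}\ge3/5$, and $\mathrm{ER}(F)\ge3/5$ for every distribution $F$.*

*Proof.* Fix a partition into $N$ exactly full bins. Call an item *large* if it exceeds $1/2$, and *small* otherwise. Let $\mathcal L$ be the set of bins with a large item. For $i\in\mathcal L$, write that item's size as $1-b_i$, where $0\le b_i<1/2$. Put
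$$\rho=\frac{|\mathcal L|}N,\qquad\mu=1-\rho,\qquad u=\frac2N\sum_{i\in\mathcal L}b_i\ \le\rho .$$
Let $S_t$ be the total size of the small items that have arrived by time $t$. Then $\mathbb E[S_1]=\mu+u/2$. An uncovered bin contains at most one large item, so
$$\operatorname{Score}=V+\frac1N\sum_{i\in\mathcal L}K_i, \tag{2}$$
where
$$V=\int_0^\infty e^{-\rho t}\Pr[S_t<1]\,dt,\qquad K_i=\int_0^\infty te^{-\rho t}\Pr[S_t<b_i]\,dt .$$

*Bounding one $K_i$.* For $b>0$ let $\psi_b(a)=\min\{1,a/(2b)\}$, and let $\psi_0\equiv1$. Suppose $b_i>0$. The event $S_t<b_i$ requires that no small item of size at least $b_i$ has arrived. We add the rate of these items to $\rho$, divide the sizes of the other small items by $b_i$, and apply Lemma 3.3(ii). In this application,
$$\kappa+\frac d2\ \ge\ \rho+\frac1N\sum_{a\text{ small}}\psi_{b_i}(a).$$
The function $\psi_{b_i}$ is concave and vanishes at $0$. This bounds the contribution of each bin to the sum:

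- The small items of a bin $j\in\mathcal L$ have total size $b_j$, so they contribute at least $\psi_{b_i}(b_j)$.
- Any other bin has items of size at most $1/2$ and total size $1$. It contributes at least $2\psi_{b_i}(1/2)=\min\{2,1/(2b_i)\}\ge2-2b_i$.

Consequently,
$$K_i\le\frac{11/9}{(1+r_i)^2},\qquad\text{where }\ r_i=\mu(1-2b_i)+\frac1N\sum_{j\in\mathcal L}\psi_{b_i}(b_j). \tag{3}$$
If $b_i=0$, then $K_i=0$ and (3) holds as well.

*Summing over $i$.* For all $b,b'\ge0$ we have
$$\psi_b(b')+\psi_{b'}(b)\ge1 .$$
Indeed, either one term equals $1$, or the sum is $\frac12(b'/b+b/b')$. So the numbers $r_i$ cannot all be small, for the same reason as the scores of a tournament (Landau, 1953). Precisely, for $J\subseteq\mathcal L$ with $|J|=xN$, summing over pairs in $J$ gives
$$\frac1N\sum_{i\in J}r_i\ \ge\ \frac{x^2}2+\mu\max\{x-u,0\}. \tag{4}$$

Let $f$ be the nondecreasing step function on $[0,\rho]$ that takes each value $r_i$ on an interval of length $1/N$. Let $f_0(x)=x+\mu\,\mathbf 1[x>u]$. By (4), $\int_0^xf\ge\int_0^xf_0$ at all multiples of $1/N$. Between consecutive multiples the left side is affine and the right side is convex, so the inequality holds everywhere. Lemma 3.2 yields
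$$\frac1N\sum_{i\in\mathcal L}\frac1{(1+r_i)^2}\le\int_0^u\frac{dx}{(1+x)^2}+\int_u^\rho\frac{dx}{(1+\mu+x)^2}=\frac12-\frac{\mu}{(1+u)(1+\mu+u)} .$$
By (2) and (3), it remains to prove
$$V\le W(\mu,u):=\frac{19}{18}+\frac{11}9\cdot\frac{\mu}{(1+u)(1+\mu+u)}. \tag{5}$$

*Bounding $V$.* Apply Lemma 3.3(i) with $\kappa=1-\mu$ and $d=\mu+u/2$, choosing $\beta$ as follows.

| Range of $\mu$ | $[0,\frac16]$ | $[\frac16,\frac13]$ | $[\frac13,\frac35]$ | $[\frac35,1]$ |
|---|---|---|---|---|
| $\beta$ | $1/4$ | $1/2$ | $2/3$ | $1$ |
| Bound on $V$ | $\frac{42}{40-30\mu+5u}$ | $\frac9{8-4\mu+2u}$ | $\frac{18}{15-5\mu+5u}$ | $\frac3{2+u}$ |

For fixed $u\ge0$, each bound is convex in $\mu$, while $W$ is concave and increasing in $\mu$. It therefore suffices to compare them at the endpoints of each range, for all $u\ge0$. Four of these comparisons become the following cubics after clearing denominators.

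| Inequality | Polynomial that must be nonnegative |
|---|---|
| $42/(35+5u)\le W(1/6,u)$ | $133-408u+689u^2+570u^3$ |
| $27/(22+6u)\le W(1/6,u)$ | $8+46u+1074u^2+684u^3$ |
| $27/(20+6u)\le W(1/3,u)$ | $16-154u+480u^2+342u^3$ |
| $18/(12+5u)\le W(3/5,u)$ | $24-158u+755u^2+475u^3$ |

In each row, the first three terms form a quadratic with negative discriminant, and the last term is nonnegative. So all four inequalities hold. The other endpoint comparisons follow from
$$\frac{42}{40+5u}\le\frac{19}{18},\qquad\frac{54}{40+15u}\le\frac{27}{20+6u},\qquad\frac3{2+u}\le\frac{18}{12+5u}.$$
This proves (5), so the score is at most $\frac{19}{18}+\frac{11}{18}=\frac53$. Lemma 2.1 gives the claims about $\mathrm{RR}$ and $\mathrm{ER}$. ∎

## 4 Conclusion and Limitations

Cutting items of exactly full bins into equal pieces, which produced adversarial instances for Best-Fit, also refutes the $2/3$ conjecture for Dual Next-Fit. Together with our guarantee, we obtain
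$$\frac35\ \le\ \mathrm{RR}=\inf_F\mathrm{ER}(F)\ \le\ \frac{32}{49-25e^{-4}}\ <\ \frac23 .$$

**Limitations.** The conjecture is settled, but the exact ratio is not.

- We chose $p=2/5$ to obtain a closed form. We do not claim that this value, or our family of instances, is optimal.
- Theorem 3.4 bounds each gap separately and charges the largest possible overshoot in Lemma 3.3. We expect that both steps lose something.

## 5 Appendix

### 5.1 Proof of Lemma 2.1

**Independent samples.** Let $I$ be tight, with $M$ items and $N$ bins. In its Poisson model, items arrive at total rate $M/N$. The expected number of samples that DNF needs for one bin is thus $\operatorname{Score}(I)\,M/N$. By the strong law of large numbers,
$$\frac{\mathrm{DNF}(I_n)}n\to\frac N{M\operatorname{Score}(I)}\quad\text{almost surely.}$$
The optimum $\mathrm{OPT}(I_n)$ is at most the total size of $I_n$. It is at least $N$ times the smallest number of times any item of $I$ was sampled. Divided by $n$, both bounds tend to $N/M$ almost surely. Bounded convergence gives $\mathrm{ER}(F)=1/\operatorname{Score}(I)$.

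For an arbitrary $F$, the list $I_n$ is in uniformly random order given its multiset of sizes, and $\mathrm{OPT}(I_n)\to\infty$ almost surely. Hence $\mathrm{ER}(F)\ge\mathrm{RR}$. We have shown
$$\mathrm{RR}\le\inf_F\mathrm{ER}(F)\le1/\Theta,$$
and it remains to prove $\mathrm{RR}\ge1/\Theta$.

**Reduction to tight instances.** On any list of nonnegative numbers, DNF finds the maximum number of disjoint consecutive blocks of total at least $1$. Indeed, by induction its $i$th bin ends no later than the $i$th block of any such family. So deleting or shrinking items cannot help DNF.

Given an instance with optimum $N$, delete the items outside an optimal cover, and scale each covered bin to total $1$. We may therefore assume that the instance is tight.

**A coupling.** Generate the random order by giving the items independent uniform times in $[0,N]$. Fix an integer $L\ge2$, and let $N$ be large in terms of $L$ only. Consider a time window of length $L$, divided into $L^2$ equal slots. Each item falls into this window with probability $\eta=L/N$.

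We generate the contents of the window as follows, independently for each item.

- Draw $\xi\sim\operatorname{Poi}((1-1/L)\eta)$, and place copies numbered $1,\dots,\xi$ at independent uniform times in the window.
- If $\xi\ge1$, place the real item at the time of copy number $1$. Call the other copies *surplus*.
- If $\xi=0$, place the real item uniformly in the window with the probability that makes its overall chance of being there equal to $\eta$. If it is placed, call it *spare*.

The real items have the correct distribution within the window. The copies follow the Poisson model, slowed down by the factor $1-1/L$. An item is spare with probability $\eta-\Pr[\xi\ge1]\ge\eta/L$.

Fix a slot, and sort the items by size, $a_1\ge a_2\ge\cdots$. Let $X_i$ be the indicator that item $i$ is spare in this slot, minus the number of its surplus copies in this slot. The $X_i$ are independent. For $r=L^4$ and large $N$,
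$$\mathbb E[r^{-X_i}]\le1-\frac{\eta}{L^3}\Bigl(1-\frac1r\Bigr)+\mathbb E\bigl[r^\xi\,\mathbf 1[\xi\ge2]\bigr]\le1,$$
because the last expectation is $O_L(\eta^2)$.

So $r^{-(X_1+\dots+X_i)}$ is a nonnegative supermartingale. By the maximal inequality, some partial sum is negative with probability at most $1/r$. If none is negative, summation by parts gives $\sum_ia_iX_i\ge0$. In that case the real items in the slot have at least the total size of the copies. With probability at least $1-L^{-2}$, this holds in all slots of the window.

**Counting bins.** Let $D\le L^2$ be the number of bins that DNF covers on the list of the copies' slot totals. These totals are independent and identically distributed. The expected number of slots needed for one bin is at most
$$\ell=\frac{L\,\Theta}{1-1/L}+1 .$$
Wald's identity gives $\mathbb E[D]\ge L^2/\ell-1$. A failure of the coupling loses at most $L^2\cdot L^{-2}=1$ in expectation. So the real items of the window contain, in expectation, at least $L^2/\ell-2$ disjoint covering blocks. Summing over disjoint windows,
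$$\mathbb E[\mathrm{DNF}]\ge\lfloor N/L\rfloor\,(L^2/\ell-2).$$
Dividing by $N$, and letting first $N\to\infty$ and then $L\to\infty$, proves $\mathrm{RR}\ge1/\Theta$. ∎

### 5.2 Proof of Lemma 3.3

We combine Wald's identity with subadditivity, following the idea of Lorden (1970).

Both claims are immediate for $d=0$, and the case $\kappa=0$ of (i) follows by letting $\kappa\downarrow0$. Assume $d,\kappa>0$, and rescale time so that $\kappa=1$. Denote the integrals in (i) and (ii) by $V$ and $K$.

Let $\Gamma_1<\Gamma_2$ be the first two arrival times of an independent Poisson process of rate $1$. Their tail functions are
$$g_1(s)=e^{-s},\qquad g_2(s)=(1+s)e^{-s}.$$
Let $\tau_y=\inf\{t:S_t\ge y\}$, and define for $j=1,2$
$$F_j(y)=\Pr[S_{\Gamma_j}\ge y]=\mathbb E[g_j(\tau_y)],\qquad\Lambda_j(y)=g_j^{-1}(F_j(y)).$$
Then $F_1(1)=1-V$ and $F_2(1)=1-K$. Each $\Lambda_j$ is finite and nondecreasing.

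**Lemma 5.1.** *Let $j\in\{1,2\}$ and $\lambda=\Lambda_j(1)$. If $\Psi\ge g_j$ is differentiable, convex and nonincreasing, then*
$$\int_0^1F_j(y)\,dy\le\int_0^1\Psi(\lambda y)\,dy .$$

*Proof.* We first show that $\Lambda_j$ is subadditive. By the strong Markov property, $\tau_{x+y}\le\tau_x+\tau_y'$, where $\tau'_y$ is a copy of $\tau_y$ independent of $\tau_x$. For $j=1$ this gives $F_1(x+y)\ge F_1(x)F_1(y)$, as required.

For $j=2$, put $h(s)=se^{-s}$. Then
$$g_2(s+s')=g_2(s)g_2(s')-h(s)h(s').$$
The quotient $h'(s)/g_2'(s)=1-1/s$ increases with $s$, while $g_2$ decreases. So $h\circ g_2^{-1}$ is concave, and Jensen's inequality gives $\mathbb E[h(\tau_x)]\le h(\Lambda_2(x))$. Therefore
$$F_2(x+y)\ge g_2(\Lambda_2(x))\,g_2(\Lambda_2(y))-h(\Lambda_2(x))\,h(\Lambda_2(y))=g_2\bigl(\Lambda_2(x)+\Lambda_2(y)\bigr),$$
so $\Lambda_2$ is subadditive too.

Now let $A(x)=\int_0^x\Lambda_j$. Integrating $\Lambda_j(x)\le\Lambda_j(y)+\Lambda_j(x-y)$ over $y\in[0,x]$ gives $x\Lambda_j(x)\le2A(x)$. Hence $A(x)/x^2$ is nonincreasing, and for $0<x\le1$,
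$$A(x)\ge x^2A(1)\ge\lambda x^2/2 .$$
Apply Lemma 3.2 with $f=\Lambda_j$ and $f_0(y)=\lambda y$, and use $F_j\le\Psi(\Lambda_j)$. ∎

Suppose all jumps are at most $a$, and stop the process at $\sigma=\min\{\tau_1,\Gamma_j\}$. Then
$$S_\sigma\le\min\{S_{\Gamma_j},1\}+a\,\mathbf 1[S_{\Gamma_j}\ge1].$$
Wald's identity $\mathbb E[S_\sigma]=d\,\mathbb E[\sigma]$ therefore gives
$$d\int_0^\infty g_j(t)\Pr[S_t<1]\,dt\ \le\ \int_0^1F_j(y)\,dy+aF_j(1). \tag{6}$$
The integral on the left equals $V$ for $j=1$, and $V+K$ for $j=2$.

**Part (i).** Write $1-V=e^{-\lambda}=z^2$ with $z>0$. Simpson's rule overestimates the integral of a function with nonnegative fourth derivative. With Lemma 5.1, this gives
$$\int_0^1F_1\le\int_0^1e^{-\lambda y}\,dy\le\frac{1+4z+z^2}6 .$$
By (6) with $a=1/2$, we get $dV\le(1+2z)^2/6$. Maximizing a concave quadratic in $z$,
$$(1+\beta d)V\le1-z^2+\frac\beta6(1+2z)^2\le1+\frac\beta{6-4\beta}.$$

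**Part (ii).** The variable $S_{\Gamma_2}$ is a sum of two independent copies of $S_{\Gamma_1}$, so $K\le V^2$. Put
$$\Delta=\int_0^1\bigl(F_2(y)-F_2(1)\bigr)\,dy .$$
By (6) with $a=1$, we have $d(\sqrt K+K)\le\Delta+2(1-K)$. This rearranges to
$$\Bigl(1+\frac d2\Bigr)\sqrt K\le1+\frac{\Delta}{2(1+\sqrt K)} .$$
Since $1.105^2<11/9$, it suffices to prove
$$\Delta\le0.21\,(1+\sqrt K). \tag{7}$$

Let $\lambda=\Lambda_2(1)$, so that $K=1-(1+\lambda)e^{-\lambda}$. If $\lambda\le1$, then $\sqrt K<0.52$, and $\Delta\le K\le0.21(1+\sqrt K)$.

Now let $\lambda\ge1$. The function $g_2$ is concave on $[0,1]$ and convex on $[1,\infty)$. Replacing it on $[0,1]$ by its tangent $(3-s)/e$ at $s=1$ gives a function $\Psi$ to which Lemma 5.1 applies. Integrating,
$$\Delta\le\frac{q(\lambda)}\lambda,\qquad\text{where }\ q(\lambda)=\frac{11}{2e}-(2+2\lambda+\lambda^2)e^{-\lambda}.$$

We have $q'(\lambda)=\lambda^2e^{-\lambda}$. The derivative of $q(\lambda)/\lambda$ has the sign of $\lambda q'-q$. This expression increases on $[1,2]$, decreases afterwards, and has a negative limit. It is positive at $\lambda=1$ and at $\lambda=10/3$. So $q(\lambda)/\lambda$ increases up to a unique maximum at some $\lambda^*>10/3$, where its value is
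$$q'(\lambda^*)<q'(10/3)<0.3964 .$$

The right side of (7) increases with $\lambda$. On each bounded interval below, we may therefore evaluate $q(\lambda)/\lambda$ at the right endpoint and $0.21(1+\sqrt K)$ at the left endpoint. The last column uses the maximum just found.

| $\lambda$ | $[1,1.75]$ | $[1.75,2.25]$ | $[2.25,2.5]$ | $[2.5,2.75]$ | $[2.75,3]$ | $[3,\infty)$ |
|---|---|---|---|---|---|---|
| $q(\lambda)/\lambda\le$ | 0.3060 | 0.3577 | 0.3743 | 0.3857 | 0.3924 | 0.3964 |
| $0.21(1+\sqrt K)\ge$ | 0.3179 | 0.3617 | 0.3802 | 0.3872 | 0.3931 | 0.3979 |

This proves (7) and completes the proof of Lemma 3.3. ∎
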